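\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[most]{tcolorbox}
\usepackage[colorlinks=true,linkcolor=black,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtcolorbox{setup}{colframe=cyan!30,colback=cyan!5,coltitle=black,
  fonttitle=\bfseries,title=Setup}

\newcommand{\M}{\mathcal{M}}
\newcommand{\LB}{\mathcal{L}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\err}{err}

\begin{document}
\title{Gaussian Variational Autoencoders Learn the Geometry of Orientable Data Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
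\maketitle

\begin{abstract}
One can classify data by embedding them with a variational autoencoder (VAE), joining similar embeddings into a graph, and training a graph neural network (GNN). Existing guarantees assume that this graph approximates the data manifold. The assumption is not innocent, since a closed manifold has to be cut before it fits a Gaussian prior. We show that orientability determines the cost of the cuts. Let the manifold have dimension $d\ge3$ and let $\sigma^2$ be the decoder variance. If the manifold is orientable, then in every latent dimension $F\ge d$, VAEs with a standard Gaussian prior and full-covariance Gaussian posteriors come within $O(\sigma^{1+c})$ of the best evidence lower bound that any prior and any posteriors can attain. If it is not orientable and $F=d$, they miss it by $\sigma^{1+o(1)}$. We also show that $\sigma$ is the critical order for the graph. As a result, on every orientable manifold of dimension at least three, \emph{every} near-minimizer of the training loss encodes the Laplace--Beltrami operator in the overlaps of its posteriors. GNNs on the overlap graph converge to neural networks on the true manifold, and bandlimited labels can be learned at a nearly parametric rate. No continuity or injectivity of the encoder or decoder is assumed. The posterior means alone admit no such guarantee.
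\end{abstract}

\section{Introduction}

Graph semi-supervised learning uses relations between samples to make up for missing labels. When the data come without a graph, the relations have to be learned as well. Netto, Wang and Ruiz \cite{netto} do so with a variational autoencoder (VAE): each image becomes a node, edges are weighted by a Gaussian kernel of the distance between posterior means, and a graph neural network (GNN) classifies the nodes. Their analysis rests on transferability, the fact that a GNN on a graph sampled from a manifold approximates a manifold neural network (MNN).

That analysis begins after the VAE has been trained. It takes the embeddings to be coordinates of the data manifold, and its authors name the quality of the embeddings as the first limitation of the method. There is a structural reason for concern. A closed $d$-dimensional manifold does not embed in $\R^d$, so an encoder with $d$ active coordinates has to cut it, and a cut removes edges from the graph. Moreover, the training loss involves one sample at a time and never asks that neighbors remain neighbors. This leads to the following question:

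\begin{center}
\textit{Does \textbf{maximizing the evidence lower bound} force a Gaussian VAE to produce\\ a graph with the \textbf{geometry of the data manifold}?}
\end{center}

We prove that it does for every orientable manifold of dimension at least three, provided that edges compare whole posteriors. Such a manifold fits in $\R^d$ once a thin neighborhood of a set of codimension two is removed. A cut of this kind is almost free for the evidence lower bound (ELBO), and diffusion on the graph does not notice it. A cut that diffusion would notice is strictly more expensive, so an optimal VAE does not make one.

\subsection{Contributions}

Write $\sigma^2$ for the decoder variance, $d\ge3$ for the dimension of the manifold and $F$ for the latent dimension.

\textbf{An orientability dichotomy for the ELBO.} For $F=d$, the price of using a Gaussian prior and Gaussian posteriors is $o(\sigma)$ \textit{if and only if the manifold is orientable}. In the orientable case it is $O(\sigma^{1+c})$ for every $F\ge d$, with $c>0$ depending only on $d$ (Theorem~\ref{thm:dich}). This is our main result.

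\textbf{Transferability from the training loss.} For an arbitrary VAE, the squared distance between a GNN on its overlap graph and the MNN on the data manifold is bounded by the excess training loss divided by $\sigma$, plus discretization terms (Theorem~\ref{thm:transf}).

\textbf{An end-to-end guarantee.} Combining the two theorems removes every assumption on the embedding. On an orientable manifold, all near-minimizers of the training loss give consistent graphs and consistent semi-supervised classifiers (Corollary~\ref{cor:main}).

\textbf{A limitation of posterior means.} Some VAEs that meet the same loss bound have means from which no classifier with a given label budget does appreciably better than guessing (Proposition~\ref{prop:means}).

\section{Related work}

\noindent\textbf{VAEs on manifolds.} The closest result is due to Dai and Wipf \cite{dai}, who study the same class of full-covariance Gaussian VAEs. For a manifold \textit{diffeomorphic to $\R^d$}, they construct VAEs whose variational gap vanishes as $\sigma\to0$. We borrow from them the idea of transporting the data to the prior and linearizing the transport to obtain the posterior. Kvalheim and Sontag \cite{kvalheim} show that deterministic autoencoders can reconstruct any compact manifold outside a set of small measure. Neither conclusion controls a graph, because a set of small measure can disconnect a manifold. Topological mismatch is usually handled by changing the latent space \cite{davidson,falorsi,vanhulst} or by using several charts \cite{coomans}. We keep the Gaussian latent space and quantify the mismatch.

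\noindent\textbf{Latent geometry.} Syrota et al.\ \cite{syrota} identify the pullback metric for smooth injective decoders that have the same image and generate exactly the same distribution. Posterior covariances have been interpreted as a latent metric \cite{nakagawa,chadebec}, and Bhattacharyya overlaps between posteriors have been used to compare representations \cite{murphy}. Shekhovtsov et al.\ \cite{shekhovtsov} show that an exactly tight ELBO forces exponential family VAEs to be linear models; Lemma~\ref{lem:rigid} is a local, approximate relative of that fact. Our results concern inexact optima of a finite-sample loss over all measurable encoders and decoders.

\noindent\textbf{Convergence of graphs and GNNs.} Convergence rates are known for graph Laplacians \cite{bik,gts,gtlv}, their diffusion semigroups \cite{chengwu} and GNNs \cite{chew,wang}. In these works, edge weights are a prescribed function of distances between points of the manifold. Here they are the output of an optimization problem and can be arbitrary on an unknown set of nodes. We use the transport lifting of \cite{gts} and a smoothing step in the spirit of \cite{bik}.

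\section{Background}

\subsection{The data manifold}

Let $\M\subset\R^D$ be a smooth compact $d$-dimensional submanifold without boundary, not necessarily connected. Let $V$ be its volume, $\mu$ its uniform probability measure and $\LB\ge0$ its Laplace--Beltrami operator. The norm and inner product of $L^2(\mu)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. Unless stated otherwise, constants $C$ and those implicit in $\lesssim$ depend only on $\M$, and $\sigma$ is smaller than a constant depending on $\M$.

\subsection{Variational autoencoders}

A VAE \cite{kingma} consists of a prior $\pi$ on a standard Borel space, posteriors $q_x$ on that space, and a decoder $g$ with values in $\R^D$. All maps are only required to be measurable. Up to an additive constant, the negative ELBO at $x$ is
\begin{equation}
j(x)=\KL(q_x\,\|\,\pi)+\frac1{2\sigma^2}\,\E_{Z\sim q_x}|x-g(Z)|^2 .
\end{equation}
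The population loss is $J=\int j\,d\mu$, and the training loss on $x_1,\dots,x_n$ is $J_n=\frac1n\sum_ij(x_i)$. Put
\[
J_*=\log V-\tfrac d2\log(2\pi\sigma^2),\qquad
k(x,y)=\exp\big(J_*-|x-y|^2/2\sigma^2\big).
\]
Laplace's method gives $\int k(x,y)\,d\mu(x)=1+O(\sigma^2)$ uniformly in $y\in\M$.

The infimum of $J$ over all VAEs is $J_*+O(\sigma^2)$. The lower bound, a form of Shannon's lower bound in rate--distortion theory, is part of Lemma~\ref{lem:post}. The upper bound is attained by the \textit{reference VAE}, which has latent space $\M$, prior $\mu$, identity decoder and $q_x\propto k(x,\cdot)\mu$.

A \textit{Gaussian VAE} has $\pi=\mathcal N(0,I_F)$ and $q_x=\mathcal N(m(x),\Sigma(x))$, where $\Sigma(x)$ is any positive definite matrix. The price of this restriction is
\[
\gap_F(\sigma)=\inf\{J-J_*:\ \text{Gaussian VAEs with latent dimension }F\}.
\]

\subsection{The overlap graph}

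The overlap of two posteriors is $a_{il}=\int\sqrt{dq_{x_i}\,dq_{x_l}}$. For Gaussians, with $\bar\Sigma=(\Sigma_i+\Sigma_l)/2$,
\[
a_{il}=\frac{(\det\Sigma_i\det\Sigma_l)^{1/4}}{(\det\bar\Sigma)^{1/2}}
\exp\Big(-\tfrac18(m_i-m_l)^\top\bar\Sigma^{-1}(m_i-m_l)\Big).
\]
If all covariances equal one multiple of the identity, this is the edge weight of \cite{netto}. We discard weak overlaps and use Metropolis weights:
\begin{equation}\label{eq:graph}
w_{il}=(a_{il}-\tfrac12)_+^2,\qquad \deg_i=\sum_{l=1}^nw_{il},\qquad
[L_nu]_i=\frac{\kappa}{\sigma^2}\sum_{l=1}^n\frac{w_{il}\,(u_i-u_l)}{\max(\deg_i,\deg_l)} .
\end{equation}
Here $\kappa=2\int_{\R^d}w_0(t)\,dt\big/\int_{\R^d}t_1^2w_0(t)\,dt$, with $w_0(t)=(e^{-|t|^2/8}-\frac12)_+^2$. Apart from the scale $\kappa/\sigma^2$, the graph depends only on the output of the encoder.

To compare graph signals with functions, fix a partition of $\M$ into cells $\Omega_1,\dots,\Omega_n$ of measure $1/n$ and identify $u\in\R^n$ with $\sum_iu_i\one_{\Omega_i}$. Set $\omega^2=\sum_i\int_{\Omega_i}|x-x_i|^2d\mu$. For independent uniform samples, the partition can be chosen so that
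\begin{equation}\label{eq:omega}
\E\,\omega^2\lesssim n^{-2/(d+4)} .
\end{equation}
Indeed, divide $\M$ into $O(b^{-d})$ sets of diameter at most $b$ and match as much mass as possible within each set. The expected unmatched mass is $O((nb^d)^{-1/2})$, and $b=n^{-1/(d+4)}$ gives \eqref{eq:omega}.

\subsection{Graph and manifold neural networks}

For $L\in\{L_n,\LB\}$, the network $\Phi_\Theta(X,L)$ has input $X_0=X$ and layers
\[
X_l=\rho\Big(\sum_{i=0}^{K-1}e^{-iL}X_{l-1}\Theta_{li}\Big),
\]
where $\rho$ acts entrywise, is $1$-Lipschitz and vanishes at $0$. For $L=\LB$ this is the MNN of \cite{netto,wang}. For $L=L_n$ it is the GNN with shift operator $e^{-L_n}$.

\section{From the ELBO to graph semi-supervised learning}

\begin{setup}
\begin{itemize}
\item The manifold $\M\subset\R^D$ is smooth and closed, of dimension $d\ge3$.
\item The VAE has decoder variance $\sigma^2$ and is trained without labels on $x_1,\dots,x_n\in\M$.
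\item The same points are the nodes of the overlap graph \eqref{eq:graph}.
\end{itemize}
\end{setup}

\subsection{The cost of a Gaussian latent space}

\begin{theorem}[Orientability dichotomy]\label{thm:dich}
Under \textbf{Setup}, there is $c\in(0,1)$, depending only on $d$, such that the following hold.
\begin{enumerate}
\item[(i)] If $\M$ is orientable, then for every $F\ge d$ some Gaussian VAE satisfies
\begin{equation}\label{eq:good}
\int(j-J_*)_+\,d\mu\lesssim\sigma^{1+c}.
\end{equation}
In particular, $\gap_F(\sigma)\lesssim\sigma^{1+c}$.
\item[(ii)] If $\M$ is not orientable, then $\sigma\lesssim\gap_d(\sigma)\lesssim\sigma\log(1/\sigma)$. The lower bound remains true if the prior may be any probability measure on $\R^d$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textit{Upper bounds.} It suffices to treat $F=d$, since extra coordinates can be given the posterior $\mathcal N(0,1)$ and ignored by the decoder. Lemma~\ref{lem:cut} transports $\mu$ to the prior after a cut of area $O(\varepsilon)$, with distortion $\Lambda=\varepsilon^{-A}$ and $A=A(d)$. Lemma~\ref{lem:vae} turns this transport into a VAE with
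\[
\int(j-J_*)_+\,d\mu\lesssim\varepsilon\sigma\log(1/\sigma)+\varepsilon^{-2A}\sigma^2\log^2(1/\sigma).
\]
For orientable $\M$, take $\varepsilon=\sigma^{1/(2A+1)}$ and $c=1/(2A+2)$. Otherwise take $\varepsilon=1$.

\textit{Lower bound.} Consider a VAE with Gaussian posteriors on $\R^d$, and let $\eta=(J-J_*)_++\sigma^2$. Choose a maximal $\sigma$-separated set $\{o_i\}\subset\M$. The sets $U_i=\M\cap B(o_i,\sigma)$ cover $\M$, and the balls $B(o_i,4\sigma)$ have bounded overlap. Let $\Pi_i$ be the orthogonal projection onto $T_{o_i}\M$. Fix a small $\theta=\theta(d)$, and call $i$ \textit{good} if $\M\cap B(o_i,4\sigma)$ satisfies the hypothesis of Lemma~\ref{lem:rigid}. By Lemma~\ref{lem:post} and Markov's inequality, at most $C\eta\sigma^{-d}$ indices are bad.

For good $i$, let $A_i:\R^d\to T_{o_i}\M$ be the linear part of the map given by Lemma~\ref{lem:rigid}, and orient $U_i$ by the chart $A_i^{-1}\Pi_i$. Suppose that $i,l$ are good and $U_i\cap U_l\ne\emptyset$. Then $U_i\subset B(o_l,4\sigma)$. If $\theta$ is small, $U_i$ contains points $p_0,\dots,p_d$, exceptional for neither ball, such that the vectors $\Pi_i(p_a-p_0)/\sigma$ are within $1/(10d)$ of an orthogonal basis of vectors of length $1/2$. We have
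\[
A_i\big(m(p_a)-m(p_0)\big)=\Pi_i(p_a-p_0)/\sigma+O(\theta),
\]
and likewise for $l$. Hence $A_lA_i^{-1}=\Pi_l|_{T_{o_i}\M}+O(\theta+\sigma)$, so the two orientations agree. The union of the good $U_i$ is therefore orientable.

Let $\alpha$ be a smooth orientation-reversing loop. Translate it by a vector drawn uniformly from a small fixed ball of $\R^D$, and project the result back to $\M$. This random loop is homotopic to $\alpha$, so it always meets a bad $U_i$. It is uniformly Lipschitz, and its position at each time has a bounded density on $\M$. Sampling it at $O(1/\sigma)$ times shows that it meets a given $U_i$ with probability $O(\sigma^{d-1})$. A union bound gives $1\lesssim\eta\sigma^{-d}\sigma^{d-1}$, and thus $J-J_*\gtrsim\sigma$.
\end{proof}

Part (i) has no hypothesis on curvature, homology or the fundamental group. It applies, for example, to the three-dimensional torus with a three-dimensional latent space. The mechanism is that the handles of index at most one of an orientable manifold embed in $\R^d$ when $d\ge3$, while all remaining handles can be squeezed until their boundaries have negligible area.

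\subsection{Transferability to the data manifold}

The next result explains why the difference between $\sigma^{1+c}$ and $\sigma$ matters. It is deterministic and is not restricted to Gaussian VAEs. Define
\[
\err_t=\sup_{u\in[-1,1]^n}\|e^{-tL_n}u-e^{-t\LB}u\|,\qquad
\eta_n=(J_n-J_*)_++\sigma^2+\omega/\sigma .
\]

\begin{theorem}[The training loss controls the graph]\label{thm:transf}
Under \textbf{Setup}, every VAE satisfies $\err_t^2\le C_t\,\eta_n/\sigma$ for each $t>0$. For a fixed architecture, and all inputs and weights with entries in $[-B,B]$,
\begin{equation}\label{eq:gnn}
\|\Phi_\Theta(X,L_n)-\Phi_\Theta(X,\LB)\|^2\le C'\,\eta_n/\sigma .
\end{equation}
The constant $C_t$ depends only on $\M$ and $t$, and $C'$ only on $\M$, $B$ and the architecture.
\end{theorem}

\begin{proof}
Both semigroups contract $L^\infty$, so we may assume $\eta_n\le\sigma$.

\textit{Lifting.} Give each $x\in\Omega_i$ the posterior $q_{x_i}$, and let $J$ be the population loss of this lifted VAE. Let $\Delta$ and $\Delta_n$ be the population and sample averages of $\E|x-g(Z)|^2/\sigma^2$. Minkowski's inequality gives $|\sqrt\Delta-\sqrt{\Delta_n}|\le\omega/\sigma$, hence $J\le J_n+(\omega/\sigma)\sqrt\Delta$. The lower bound of Lemma~\ref{lem:post}, used with variance $2\sigma^2$, gives $J\ge J_*-C+\Delta/4$. Together these imply $\Delta\lesssim1$, and so
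\[
\eta:=(J-J_*)_++\sigma^2\lesssim\eta_n .
\]
Let $W$ be the normalized overlap kernel of the lifted VAE and $W_0$ the ideal kernel, both defined in Appendix~\ref{app:B}. Denote their operators by $\widehat L,L_0$ and their Dirichlet forms by $\En,\En_0$. The operator $\widehat L$ is a bounded self-adjoint Markov generator that agrees with $L_n$ on graph signals.

\textit{Resolvents.} Let $\|f\|_\infty\le1$, $u=(1+\LB)^{-1}f$ and $e=(1+\widehat L)^{-1}f-u$. The maximum principle gives $|e|\le2$. Elliptic regularity gives $\|u\|_{H^2}\lesssim1$ and $|u(x)-u(x')|\lesssim|x-x'|$. Since $(1+\widehat L)e=(\LB-\widehat L)u$,
\begin{equation}\label{eq:energy}
\|e\|^2+\En(e)=\langle(\LB-L_0)u,e\rangle+(\En_0-\En)(u,e).
\end{equation}
With $\zeta=|\sqrt W-\sqrt{W_0}|$, we have $|W-W_0|\le2\sqrt W\zeta+\zeta^2$ and $W_0\le2W+2\zeta^2$. Lemma~\ref{lem:weights}, Cauchy--Schwarz and $|e|\le2$ yield
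\[
|(\En_0-\En)(u,e)|\lesssim\sqrt{\eta\,\En(e)}+\eta/\sigma,\qquad
\En_0(e)\lesssim\En(e)+\eta/\sigma^2 .
\]
By Lemma~\ref{lem:cons}, the first term on the right of \eqref{eq:energy} is then at most $C\sigma(\En(e)^{1/2}+\|e\|)+C\sqrt\eta$. As $\eta\ge\sigma^2$, we have $\sqrt\eta\le\eta/\sigma$. Absorbing terms into the left side gives $\|e\|^2\lesssim\eta/\sigma$. Writing $R=(1+\LB)^{-1}$ and $\widehat R=(1+\widehat L)^{-1}$, we have shown that $\|\widehat R-R\|_{L^\infty\to L^2}^2\lesssim\eta/\sigma$.

\textit{Semigroups.} Let $\lambda$ lie on the boundary of the half-strip $\{\operatorname{Re}\lambda>-1,\ |\operatorname{Im}\lambda|<1\}$. Then
\[
(\lambda-\widehat L)^{-1}-(\lambda-\LB)^{-1}
=\big[(1+\widehat L)(\lambda-\widehat L)^{-1}\big](R-\widehat R)\big[(1+\LB)(\lambda-\LB)^{-1}\big].
\]
The first bracket has norm at most $2+|\lambda|$ on $L^2$. The second is bounded on $L^\infty$ by a polynomial in $|\lambda|$, because
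\[
(\LB-\lambda)^{-1}=\sum_{i=0}^{d-1}(1+\lambda)^iR^{i+1}+(1+\lambda)^dR^d(\LB-\lambda)^{-1}
\]
and $R^d$ maps $L^2$ to $L^\infty$. Cauchy's formula for $e^{-t\lambda}$ now gives $\|e^{-t\widehat L}-e^{-t\LB}\|_{L^\infty\to L^2}^2\le C_t\eta/\sigma$.

\textit{Networks.} Let $\widehat X_l$ and $X_l$ be the layers of the GNN and the MNN. The $X_l$ are uniformly bounded, and
\[
e^{-i\widehat L}\widehat X_l-e^{-i\LB}X_l=e^{-i\widehat L}(\widehat X_l-X_l)+(e^{-i\widehat L}-e^{-i\LB})X_l .
\]
Induction on $l$ proves \eqref{eq:gnn}.
\end{proof}

An excess loss of order $\sigma$ would not be enough. Take a small geodesic ball $U$, and condition each posterior $q_x$ of the reference VAE on the side of $\partial U$ that contains $x$. This raises $j(x)$ by at most $C\exp(-\dist(x,\partial U)^2/C\sigma^2)$. The excess loss is then $O(\sigma)$, with a constant that tends to zero with the radius of $U$. Yet no edge crosses $\partial U$, so heat on the graph never leaves $U$. Theorem~\ref{thm:dich}(i) places optimal Gaussian VAEs below this threshold.

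\subsection{Learning with few labels}

Consider binary labels with $\mathbb P(Y=1\mid x)=f(x)$, where $f=e^{-\LB}f_0$ and $\|f_0\|_\infty\le B$. For a suitable $B$, this covers every bandlimited $f$. It covers with $B=1$ the case in which the classes are unions of connected components. We draw $p\ge2$ nodes independently and uniformly, and observe an independent label at each draw.

\begin{corollary}[An end-to-end guarantee]\label{cor:main}
Under \textbf{Setup}, let $\M$ be orientable, let $F\ge d$, and draw $n\ge\sigma^{-3(d+4)}$ points independently from $\mu$. Take any Gaussian VAE whose training loss is within $\sigma^{1+c}$ of the infimum over Gaussian VAEs with latent dimension $F$. Then $\err_t^2$ and the supremum of the left side of \eqref{eq:gnn} have expectation $O(\sigma^c)$. Moreover, an estimator $\hat f$ that uses only $L_n$, $\sigma^c$, $B$ and the $p$ labels satisfies
\begin{equation}\label{eq:risk}
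\E\,\frac1n\sum_{i=1}^n\big(\hat f_i-f(x_i)\big)^2\le C_B\Big(\frac{(\log p)^{1+d/2}}p+\sigma^{c/2}\Big).
\end{equation}
\end{corollary}

\begin{proof}
Comparison with the VAE in \eqref{eq:good} gives $\E(J_n-J_*)_+\lesssim\sigma^{1+c}$, and \eqref{eq:omega} gives $\E\omega^2\lesssim\sigma^6$. Hence $\E\eta_n/\sigma\lesssim\sigma^c$, and Theorem~\ref{thm:transf} proves the first claim.

Let $r^2=\sigma^{c/2}+1/p$. Choose a maximal $r$-separated subset of $\{e^{-L_n}u:u\in[-B,B]^n\}$ and clip its elements to $[0,1]$. Let $\hat f$ be the element with the least squared error on the labels. By Markov's inequality, $B\err_1\le r/4$ except with probability $O(\sigma^{c/2})$. On this event, the chosen inputs $u$ give $r/2$-separated functions $e^{-\LB}u$. Truncating at eigenvalues of order $\log(2/r)$ and using Weyl's law, we see that their number $N$ satisfies $\log N\le C_B(\log p)^{1+d/2}$.

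Let $u$ consist of the averages of $f_0$ over the cells $\Omega_i$. The time-one heat kernel and $f$ are Lipschitz, so $e^{-\LB}u$ is within $C_B\omega$ of the signal $(f(x_i))_i$. Some candidate is therefore within $2r+C_B\omega$ of that signal. Finally, least squares over $N$ bounded candidates with bounded responses has expected squared error at most twice that of the best candidate, plus $C(1+\log N)/p$ \cite[Thm.~7.1]{gyorfi}. Applying this conditionally on the nodes and the VAE gives \eqref{eq:risk}.
\end{proof}

When classes are unions of components, thresholding $\hat f$ at $1/2$ misclassifies an expected fraction of nodes that is at most four times \eqref{eq:risk}. Even in this simplest case, the covariances cannot be dropped from the graph.

\begin{proposition}[Posterior means do not suffice]\label{prop:means}
Under \textbf{Setup}, let $\M$ be orientable with two components of equal volume, and label each point by its component. Fix $F\ge d$, $p$ and $\delta>0$. For each small $\sigma$ there is a finite family of Gaussian VAEs, all satisfying \eqref{eq:good} with a constant depending on $\M,p,\delta$, with the following property. Draw one of them uniformly, and draw $n>p$ independent uniform points. Any classifier that sees only the $n$ posterior means and the labels of the first $p$ points mislabels point $p+1$ with probability at least $1/2-\delta$.
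\end{proposition}

\begin{proof}
The means in Theorem~\ref{thm:dich}(i) are $\mathsf N^{-1}(T(x))$, padded with zeros. Here $\mathsf N$ is the coordinatewise normal distribution function, and $T$ sends the two components to the two halves of $(0,1)^d$ (Lemma~\ref{lem:cut}). Divide the cube into $N$ congruent subcubes, with an even number along each side.

For $d\ge2$, every volume-preserving map of the cube is a limit in measure of volume-preserving diffeomorphisms that equal the identity near the boundary \cite{brenier}. For each permutation $s$ of the subcubes, choose such a diffeomorphism $\vartheta_s$ that sends each point to the subcube prescribed by $s$, outside a set of volume $\delta/(3p+3)$. These maps do not depend on $\sigma$. By the last assertion of Lemma~\ref{lem:cut}, the VAE built from $\vartheta_s\circ T$ satisfies \eqref{eq:good}.

The points $\vartheta_s(T(x_i))$ are independent and uniform, and they are independent of $s$. Except with probability $\delta/3$, the first $p+1$ labels agree with those obtained by applying $s^{-1}$ to the subcubes containing these points. For large $N$ those subcubes are distinct, except with probability $\delta/3$. Given all the means, the latter labels are then draws without replacement from $N/2$ zeros and $N/2$ ones. For large $N$, the last draw cannot be predicted from the others with probability above $1/2+\delta/3$.
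\end{proof}

The proof of Corollary~\ref{cor:main} applies to each of these VAEs. Their overlap graphs therefore separate the classes, although no GNN on a graph built from their means can do so with the same labels.

\section{Conclusions}

In dimension at least three, orientability decides whether a Gaussian latent space of minimal dimension costs less than a tear of the data manifold. For orientable data it does, and so training a VAE to near-optimality yields the graph that GNN transferability theory assumes. The edges must use the posterior covariances as well as the means.

The results have several limitations. Theorem~\ref{thm:dich}(i) uses full covariances. Theorem~\ref{thm:transf} also covers diagonal ones, but we do not know when they can reach an excess loss of $o(\sigma)$. In the nonorientable case we bound the loss for $F=d$; we do not treat $F>d$, nor do we prove that the graphs of minimizers fail to converge. The exponent $c$ and the sample size are not optimized, and we claim no gain over graphs built from noiseless ambient distances. Finally, we do not address whether gradient methods find near-minimizers.

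\appendices

\section{Auxiliary Results for Theorem \ref{thm:dich}}\label{app:A}

\subsection{Nearly optimal posteriors}

Consider a VAE with $J<\infty$, and identify $q_x$ with its density with respect to $\pi$. Let $y(z)$ be a measurably chosen nearest point of $\M$ to $g(z)$. Define
\[
\eta=(J-J_*)_++\sigma^2,\qquad
h(x)=\big\|\sqrt{q_x}-\sqrt{k(x,y(\cdot))}\big\|_{L^2(\pi)},\qquad
v(x)=\sigma^{-2}\,\E_{q_x}|x-y(Z)|^2,
\]
and $k_a(x,y)=\exp(J_*-|x-y|^2/a\sigma^2)$.

\begin{lemma}\label{lem:post}
We have $J\ge J_*-C\sigma^2$. There is a constant $v_0\ge1$ such that, with $\mathcal B_0=\{v>v_0\}$,
\[
\int h^2\,d\mu+\int_{\mathcal B_0}v\,d\mu\lesssim\eta .
\]
\end{lemma}

\begin{proof}
There is $C_0$ such that $|\nu\cdot(x-y)|\le C_0|\nu||x-y|^2$ whenever $x,y\in\M$ and $\nu$ is normal at $y$. Apply this with $\nu=g(z)-y(z)$, and write $r=|x-y(z)|$. Since also $r\le2|x-g(z)|$,
\[
|x-g(z)|^2\ge\varphi(r):=\max(r^2-C_0^2r^4,\ r^2/4).
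\]
Let $\tilde k=\exp(J_*-\varphi/2\sigma^2)$. Then $k\le\tilde k\le k_8$ and $\tilde k-k\lesssim k_8\,r^4/\sigma^2$, so $\int(\tilde k-k)\,d\mu(x)\lesssim\sigma^2$. The function
\[
\iota(x)=\int\Big(q_x\log\frac{q_x}{\tilde k}-q_x+\tilde k\Big)d\pi\ \ge\ \int\Big(\sqrt{q_x}-\sqrt{\tilde k}\Big)^2d\pi
\]
therefore satisfies $0\le\int\iota\,d\mu\le J-J_*+C\sigma^2$. This proves the first claim. As $(\sqrt{\tilde k}-\sqrt k)^2\le\tilde k-k$, it also proves $\int h^2d\mu\lesssim\eta$.

Fenchel's inequality $qb\le q\log(q/\tilde k)-q+\tilde ke^b$, with $b=r^2/16\sigma^2$, gives
\[
v(x)/16\le\iota(x)+\int k_{16}(x,y(z))\,d\pi .
\]
Restricting the integral below to $|x'-y|\le\sigma$ shows that $k_{16}(x,y)\lesssim\int k_{32}(x,x')k(x',y)\,d\mu(x')$. Also, $\int k(x',y(z))\,d\pi\le2+2h(x')^2$. Thus $v\le C+v'$, where
\[
v'=16\,\iota+C\int k_{32}(\cdot,x')h(x')^2d\mu(x')\ge0,\qquad\int v'\,d\mu\lesssim\eta .
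\]
Take $v_0=\max(1,2C)$. Then $v\le2v'$ on $\mathcal B_0$.
\end{proof}

\subsection{Cuts of small area}

\begin{lemma}\label{lem:cut}
Let $\M$ be orientable and $d\ge3$. There is $A=A(d)$ with the following property. For every small $\varepsilon>0$ there are a compact set $S\subset\M$ and a smooth embedding $T:\M\setminus S\to(0,1)^d$ that pushes $\mu$ to Lebesgue measure, such that $G=\mathsf N^{-1}\circ T$, $\Lambda=\varepsilon^{-A}$ and the geodesic distance $r(x)=\dist(x,S)$ satisfy
\begin{gather}
\mu(r<b)\lesssim\varepsilon b+\Lambda b^2\qquad(b>0),\label{eq:tube}\\
|\nabla G|+|(\nabla G)^{-1}\nabla^2G|+|(\nabla G)^{-1}\nabla^3G|^{1/2}\lesssim\Lambda+1/r .\label{eq:dist}
\end{gather}
The components of $\M$ are sent to consecutive boxes of the form $(a,a')\times(0,1)^{d-1}$. Without orientability, the same holds for $\varepsilon=1$. If $\vartheta$ is a fixed volume-preserving diffeomorphism of the cube that equals the identity near the boundary, then \eqref{eq:dist} also holds for $\mathsf N^{-1}\circ\vartheta\circ T$, with a constant depending on $\vartheta$.
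\end{lemma}

\begin{proof}
Let $I=[0,1]^d$, and call the image of a smooth embedding of $I$ a \textit{cube}. Every compact smooth manifold with boundary can be dissected into finitely many cubes with disjoint interiors. Indeed, it has a smooth triangulation \cite[Thm.~10.6]{munkres}, and the part of a simplex on which a given barycentric coordinate is largest is a cube.

Call a family of smooth maps indexed by large $t$ \textit{tame} if, for each $i$, its $C^i$ norm is $O(e^{A_it})$, with $A_i$ depending only on $i$ and $d$. For positive densities and for diffeomorphisms, we require the same of the reciprocal or the inverse. Tameness is preserved by products and compositions.

The Knothe--Rosenblatt map of a positive smooth density on $I$ has the successive conditional distribution functions as its coordinates \cite{rosenblatt}. It is a diffeomorphism of $I$ whose Jacobian is the normalized density. By Cramer's rule, it is tame when the density is. Consequently, two tame densities of equal mass on fixed cubes are related by a tame diffeomorphism.

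Assume for now that $\M$ is connected.

\textit{Step 1: a flow that shrinks hypersurfaces.} Take a Morse function $\phi$ with a single minimum, whose value at each critical point is its index \cite{milnor}. Put $H=\{\phi\le3/2\}$ and $K=\{\phi\ge3/2\}$. Near a critical point of index $i$, choose a coordinate ball in which $\phi=i-|a|^2+|b|^2$, with $a\in\R^i$ and $b\in\R^{d-i}$. A partition of unity gives a vector field $\xi$ with $\xi\phi>0$ away from the critical points and
\[
\xi(a,b)=(-d\cdot a,\ b)
\]
in smaller coordinate balls. Let $\Psi_t$ be its flow, which maps $K$ into $K$ for $t\ge0$. In this step, use an auxiliary metric that is Euclidean in these balls.

The logarithmic growth rate of the area of a transported $(d-1)$-plane is the trace of $\nabla\xi$ on that plane. Critical points in $K$ have $i\ge2$. In their balls, this trace is at most
\[
(-di+d-i)+d\le-2 .
\]
Outside the balls $\xi\phi$ is bounded below, so each trajectory spends a bounded total time there. Hence $\Psi_t$ multiplies the area of every hypersurface in $K$ by at most $Ce^{-2t}$. The same argument gives $|\nabla\Psi_{\pm t}|\lesssim e^{dt}$ on $\M$. Differentiating the variational equation and using Duhamel's formula shows inductively that $\Psi_t$ is tame. In particular, $\mu_t=(\Psi_t^{-1})_\#\mu$ has a tame density.

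\textit{Step 2: fixed dissections.} The manifold $H$ is a ball with $1$-handles attached. Since it is orientable and $d\ge3$, it is a boundary connected sum of copies of $S^1\times B^{d-1}$, or a ball \cite[Ch.~VI]{kosinski}. So there is a smooth embedding $\chi$ of a neighborhood of $H$ into the interior of $I$. This is the only use of orientability.

Dissect $K$ into cubes. After subdividing, we may assume that $2d$ of them, $P_1,\dots,P_{2d}$, lie in the coordinate ball of a maximum, where $\Psi_t$ is multiplication by $e^{-dt}$. Call the others $Q_1,\dots,Q_N$. Dissect $I\setminus\chi(\operatorname{int}H)$ into cubes $Q'_1,\dots,Q'_{N'}$ as well. To do so, place $\chi(H)$ inside a small round ball centered in $I$, whose complement in $I$ consists of $2d$ cubes. By bisecting cubes, arrange that $N=N'$. None of these choices depends on $t$.

\textit{Step 3: matching the measures.} Remove from $I$, one after another, a slab along each of its $2d$ faces, the $i$th slab having volume $\mu_t(P_i)$. These volumes are of order $e^{-d^2t}$. For large $t$, the remaining box $I_t$ has sides at least $1/2$ and lies at distance $\gtrsim e^{-d^2t}$ from $\partial I$. Map $P_i$ onto the $i$th slab by its Knothe--Rosenblatt map followed by a diagonal affine map.

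Next we construct a tame density $\varrho$ on $I$ such that
\[
\varrho=\varrho_1\ \text{ on }\chi(H),\qquad\int_{Q_i'}\varrho=\mu_t(Q_i)\quad(1\le i\le N),
\]
where $\varrho_1$ is the density of $\chi_\#\mu_t$ near $\chi(H)$. Let $\psi_\tau$ be a cutoff that equals $1$ on $\chi(H)$ and vanishes outside its $\tau$-neighborhood, with $l$th derivatives $O(\tau^{-l})$. Let $\beta_i\ge0$ be a fixed bump of integral one inside $Q_i'$. Set
\[
\varrho=\psi_\tau\varrho_1+(1-\psi_\tau)\tau+\sum_i\alpha_i\beta_i .
\]
The first two terms give $Q_i'$ mass $O(\tau(1+\sup\varrho_1))$. This is less than $\mu_t(Q_i)$ if $\tau=e^{-A't}$, with $A'=A'(d)$ large enough and $t$ large. The mass constraints then determine $\alpha_i\in(0,1)$, and $\varrho$ is tame.

Map $H$ by $\chi$, and map $(Q_i,\mu_t)$ to $(Q_i',\varrho)$ by a tame measure-preserving diffeomorphism. Follow all these maps by a single tame measure-preserving diffeomorphism from $(I,\varrho)$ to $I_t$ with Lebesgue measure. Together with the maps on the $P_i$, this defines a map $T_t$ that pushes $\mu_t$ to Lebesgue measure on $I$ and is an embedding off the faces of the cubes. Put
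\[
T=T_t\circ\Psi_t^{-1},\qquad S=\Psi_t\Big(\bigcup_i\partial P_i\cup\bigcup_i\partial Q_i\Big),\qquad\varepsilon=e^{-2t}.
\]
If $\M$ is disconnected, do this for each component with its normalized measure. Then compress the first coordinate into consecutive intervals whose lengths are the measures of the components.

\textit{Step 4: the estimates.} The set $S$ consists of a fixed number of tamely embedded $(d-1)$-cubes, each of area $O(\varepsilon)$ by Step 1. A point within distance $b$ of one of them lies on a normal segment of length $b$ or within $b$ of its boundary. For a large $A''=A''(d)$ and $b\le e^{-A''t}$, the first set has volume $O(\varepsilon b)$, because the second fundamental form is $O(1/b)$. The second set has volume $O(e^{A''t}b^2)$. For larger $b$, \eqref{eq:tube} is trivial once $\Lambda\ge e^{2A''t}$.

Mills' ratio shows that the scalar function $\psi=\mathsf N^{-1}$ satisfies $\psi'\ge1$ and
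\begin{equation}\label{eq:mills}
|\psi'(u)|+|\psi''(u)/\psi'(u)|+|\psi'''(u)/\psi'(u)|^{1/2}\lesssim1/\min(u,1-u).
\end{equation}
Hence $G$ is a tame diffeomorphism on $\Psi_t(H)$ and on each $\Psi_t(Q_i)$, which gives \eqref{eq:dist} there if $A$ is large.

On $\Psi_t(P_i)$, the coordinates of $G$ have the form $\psi_l(U_l(x))$. Here $U$ maps $\Psi_t(P_i)$ onto $I$, and $\psi_l(u)=\mathsf N^{-1}(a_l+b_lu)$ with $[a_l,a_l+b_l]\subset[0,1]$. Each $\psi_l$ satisfies \eqref{eq:mills} with the same constant. The normalized density of $\mu_t$ on $P_i$ has positive lower bounds and derivative bounds that are uniform in $t$. So after its domain is dilated by $e^{dt}$, the map $U$ and its inverse have uniform $C^3$ bounds. The chain rule bounds the left side of \eqref{eq:dist} by $Ce^{dt}/\dist(U(x),\partial I)\lesssim1/r(x)$.

Composing with $\vartheta$ changes $G$ only where $T$ lies in a fixed compact subset of the open cube. There $\mathsf N^{-1}\circ\vartheta$ is a fixed smooth map and $T$ is tame on every piece, so \eqref{eq:dist} persists. Finally, without orientability, omit the flow, let $H$ be a closed ball and let the $P_i$ be any small cubes. The construction then gives the claim for $\varepsilon=1$.
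\end{proof}

\begin{lemma}\label{lem:vae}
Let $G$ be as in Lemma~\ref{lem:cut}, let $\ell=\log(1/\sigma)$, and suppose that $\sigma\Lambda\ell\le1$. There is a Gaussian VAE with $F=d$ and mean $m=G$ such that
\[
\int(j-J_*)_+\,d\mu\lesssim\varepsilon\sigma\ell+\sigma^2\Lambda^2\ell^2 .
\]
\end{lemma}

\begin{proof}
Put $\Gamma=\Lambda+1/r$ and $s=\min(\sigma,r/\ell)$, so that $s\Gamma\le2/\ell$. Define
\[
q_x=\mathcal N\big(G(x),\,s(x)^2\,\nabla G(x)\nabla G(x)^\top\big).
\]
Let $g=G^{-1}$ on the image of $G$, and let $g$ equal a fixed point of $\M$ elsewhere. Since $G$ pushes $\mu$ to the prior, $(2\pi)^{-d/2}e^{-|G|^2/2}|\det\nabla G|=1/V$. The formula for the divergence between Gaussians becomes
\begin{equation}\label{eq:kl}
\KL(q_x\|\pi)=J_*+d\log(\sigma/s)-\tfrac d2+\tfrac12s^2|\nabla G|_{\rm Frob}^2 .
\end{equation}

Fix $x$, and let $\psi(u)=\nabla G(x)^{-1}(G(\exp_xu)-G(x))$ for $|u|\le c_1/\Gamma(x)$, where $c_1$ is a small constant. On this ball, \eqref{eq:dist} gives $|(\nabla\psi)^{-1}\nabla^i\psi|\lesssim\Gamma(x)^{i-1}$ for $i=2,3$. As $\nabla\psi(0)$ is the identity, Gr\"onwall's inequality keeps $\nabla\psi$ within $1/2$ of the identity. Thus $\psi^{-1}$ is defined for $|w|\le c_1/(4\Gamma)$, and
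\[
|\psi^{-1}(w)|^2=|w|^2+(\text{a homogeneous cubic in }w)+O(\Gamma^2|w|^4).
\]
Write $Z=G(x)+s\nabla G(x)\xi$, with $\xi$ standard normal in $T_x\M$. On the event $|s\xi|\le c_1/(4\Gamma)$, we have $|g(Z)-x|\le|\psi^{-1}(s\xi)|$. This event is symmetric, so the cubic term has mean zero on it. Its complement has probability at most $Ce^{-\ell^2/C}\lesssim\sigma^4$, and $g$ is bounded. Hence $\E|g(Z)-x|^2\le ds^2+Cs^4\Gamma^2+C\sigma^4$. With \eqref{eq:kl} and $s\le\sigma$, this gives
\[
j(x)-J_*\lesssim\log_+(\sigma\ell/r)+\min(\sigma^2/r^2,\ell^{-2})+\sigma^2\Lambda^2 .
\]
The integrals of the first two terms are $\int_0^{\sigma\ell}\mu(r<b)\,db/b$ and $2\sigma^2\int_{\sigma\ell}^\infty\mu(r<b)\,db/b^3$. Using \eqref{eq:tube} for $b\le1$ bounds both by $C(\varepsilon\sigma\ell+\Lambda\sigma^2\ell^2)$.
\end{proof}

\subsection{Local rigidity}

\begin{lemma}\label{lem:rigid}
For every $\theta>0$ there is $\delta>0$ with the following property. Consider a VAE with Gaussian posteriors on $\R^d$, any prior, and $\sigma<\delta$. Let $o\in\M$, let $\Pi$ be the projection onto $T_o\M$, and suppose that $h^2+\one_{\mathcal B_0}$ has average at most $\delta$ on $U=\M\cap B(o,4\sigma)$. Then some invertible affine map $\mathcal A:\R^d\to T_o\M$ satisfies
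\[
|\mathcal A(m(x))-\Pi(x-o)/\sigma|\le\theta
\]
for all $x\in U$ outside an exceptional set of measure $\theta\mu(U)$.
\end{lemma}

\begin{proof}
Suppose that the claim fails along a sequence with $\delta\to0$. We pass to subsequences freely and rotate so that $T_o\M=\R^d$. Choose $x_1\in U\setminus\mathcal B_0$ with $h(x_1)^2\le\delta$. An affine change of latent coordinates leaves $h$ and $v$ unchanged, so we may assume that $q_{x_1}=\gamma:=\mathcal N(0,I_d)$. Then $Y=(y(\cdot)-x_1)/\sigma$ satisfies $\E_\gamma|Y|^2\le v_0$.

Call $x\in U$ \textit{regular} if $h(x)^2\le\sqrt\delta$. All but a fraction $\sqrt\delta$ of $U$ is regular. With $t_x=(x-x_1)/\sigma$,
\[
k(x,y(\cdot))=e^{t_x\cdot Y-|t_x|^2/2}\,k(x_1,y(\cdot)).
\]
The exponential factor is bounded above and below on $\{|Y|\le R\}$, for each fixed $R$. The triangle inequality in $L^2(\pi)$ on these sets shows that, along any sequence of regular points,
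\begin{equation}\label{eq:poly}
\log\frac{dq_x}{d\gamma}-t_x\cdot Y+\tfrac12|t_x|^2\to0\quad\text{in $\gamma$-probability.}
\end{equation}
The logarithms are polynomials of degree at most two. In this finite-dimensional space, boundedness and convergence in probability are equivalent to boundedness and convergence of the coefficients.

We may assume that $t_o$ converges. Every point of an open ball $O\subset\R^d$ is then a limit of vectors $t_x$ with $x$ regular. Apply \eqref{eq:poly} to $d$ sequences whose limits form a basis. Along a subsequence, $\Pi Y$ converges in probability to a polynomial map $Y_\infty:\R^d\to\R^d$ of degree at most two. For every regular sequence with $t_x\to t$, the logarithms then converge coefficientwise to $t\cdot Y_\infty-|t|^2/2$.

By Fatou's lemma, $e^{t\cdot Y_\infty-|t|^2/2}\gamma$ has finite mass, so its log-density has a negative definite quadratic part. It follows that its mass is one and that its mean is the limit of $m(x)$. Hence $\E_\gamma e^{t\cdot Y_\infty}=e^{|t|^2/2}$ on $O$, and uniqueness of Laplace transforms shows that $Y_\infty$ is standard normal. A polynomial with a nonzero quadratic part cannot have finite exponential moments of all real orders. Therefore $Y_\infty(z)=Qz$ for an orthogonal $d\times d$ matrix $Q$, and $Qm(x)-t_x\to0$ along every regular sequence. The map $\mathcal A(z)=Qz-\Pi t_o$ eventually satisfies the claim, which is a contradiction.
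\end{proof}

\section{Auxiliary Results for Theorem \ref{thm:transf}}\label{app:B}

\subsection{Kernels}

For a VAE defined on all of $\M$, keep the notation of Appendix~\ref{app:A}. Let $a(x,x')=\int\sqrt{q_xq_{x'}}\,d\pi$, $w=(a-\frac12)_+^2$ and $\deg(x)=\int w(x,x')\,d\mu(x')$. Define
\[
W(x,x')=\frac{w(x,x')}{\max(\deg(x),\deg(x'))},\qquad
W_0(x,x')=\frac{w_0((x-x')/\sigma)}{\deg_0},\qquad
\deg_0=\frac{\sigma^d}V\int_{\R^d}w_0,
\]
with $0/0=0$. Then $W$ is symmetric and $\int W(x,x')\,d\mu(x')\le1$. Set
\[
\widehat Lu(x)=\frac\kappa{\sigma^2}\int W(x,x')\big(u(x)-u(x')\big)\,d\mu(x'),\qquad
\En(u,u')=\langle\widehat Lu,u'\rangle,\qquad\En(u)=\En(u,u).
\]
Define $L_0$ and $\En_0$ from $W_0$ in the same way.

\subsection{Lemmas}

\begin{lemma}\label{lem:weights}
Every VAE satisfies
\[
\iint\big(\sqrt W-\sqrt{W_0}\big)^2\Big(1+\frac{|x-x'|^2}{\sigma^2}\Big)\,d\mu(x)\,d\mu(x')\lesssim\eta .
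\]
\end{lemma}

\begin{proof}
\textit{Long edges.} The event $E_x=\{z:|y(z)-x|\le4\sigma\sqrt{v(x)}\}$ has $q_x(E_x^c)\le1/16$. By Cauchy--Schwarz, $a(x,x')\le q_x(E_x^c)^{1/2}+q_{x'}(E_x)^{1/2}$. So $w(x,x')>0$ implies $q_{x'}(E_x)>1/16$. Then $E_x$ meets $E_{x'}$, and
\begin{equation}\label{eq:long}
|x-x'|\le4\sigma\big(\sqrt{v(x)}+\sqrt{v(x')}\big).
\end{equation}
Moreover, Fubini's theorem gives, for every $x'$,
\begin{equation}\label{eq:hub}
\mu\{x\notin\mathcal B_0:w(x,x')>0\}\le16\int q_{x'}\big(|y(Z)-x|\le4\sigma\sqrt{v_0}\big)\,d\mu(x)\lesssim\sigma^d .
\end{equation}

\textit{Short edges.} Call a pair \textit{near} if $|x-x'|\le8\sigma\sqrt{v_0}$. The kernel $W_0$ vanishes on all other pairs. Let $a_0=e^{-|x-x'|^2/8\sigma^2}$. For a near pair, let $\bar x=(x+x')/2$ and let $\hat x$ be its projection on $\M$, so that $|\bar x-\hat x|\lesssim\sigma^2$. Then
\[
\sqrt{k(x,y)k(x',y)}=a_0\,k(\bar x,y),\qquad
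\big|\sqrt{k(\bar x,y)}-\sqrt{k(\hat x,y)}\big|\lesssim\sigma\sqrt{k_{16}(\hat x,y)} .
\]
Put $b(x)=h(x)+\sigma(\int k_{16}(x,y(z))\,d\pi)^{1/2}$. Lemma~\ref{lem:post} gives $\int b^2d\mu\lesssim\eta$. The displayed relations and $|a-a_0|\le1$ imply $|a-a_0|\lesssim b(x)+b(x')+b(\hat x)$. For fixed $x$, the map $x'\mapsto\hat x$ is injective with Jacobian bounded below. Hence
\begin{equation}\label{eq:near}
\sigma^{-d}\iint_{\rm near}|a-a_0|^2\,d\mu\,d\mu\lesssim\eta .
\end{equation}

\textit{Degrees.} Let $\delta(x)=|\deg(x)/\deg_0-1|$. We have $\int W_0(x,x')\,d\mu(x')=1+O(\sigma^2)$. For $x\notin\mathcal B_0$, \eqref{eq:long} therefore gives
\[
\delta(x)\lesssim\sigma^2+\sigma^{-d}\int_{\rm near}|a-a_0|\,d\mu(x')+\sigma^{-d}\mu\{x'\in\mathcal B_0:w(x,x')>0\}.
\]
The square of the second term has integral $O(\eta)$ by \eqref{eq:near}. The third term has integral $O(\mu(\mathcal B_0))=O(\eta)$ over $\M\setminus\mathcal B_0$ by \eqref{eq:hub}. Thus $\int\min(\delta,1)^2d\mu\lesssim\eta$, and $\mathcal B=\mathcal B_0\cup\{\delta>1/2\}$ has measure $O(\eta)$.

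\textit{Conclusion.} For pairs with an endpoint in $\mathcal B$, use $(\sqrt W-\sqrt{W_0})^2\le W+W_0$. By \eqref{eq:long} and the bounds on row integrals, these pairs contribute at most $C\mu(\mathcal B)+C\int_{\mathcal B_0}v\,d\mu\lesssim\eta$. Among the other pairs only near ones contribute, and they satisfy
\[
\big|\sqrt W-\sqrt{W_0}\big|\lesssim\sigma^{-d/2}\big(|a-a_0|+\delta(x)+\delta(x')\big).
\]
Their contribution is $O(\eta)$ as well.
\end{proof}

\begin{lemma}\label{lem:cons}
For $u\in H^2(\M)$ and $e\in L^2(\mu)$,
\[
|\langle(\LB-L_0)u,e\rangle|\lesssim\sigma\|u\|_{H^2}\big(\En_0(e)^{1/2}+\|e\|\big).
\]
\end{lemma}

\begin{proof}
In the coordinates $x'=\exp_x(\sigma t)$, the measure $W_0(x,x')\,d\mu(x')$ has density $w_0(t)/\int w_0+O(\sigma^2)$, supported in a fixed ball. Expand $u$ along geodesics with integral remainder. The kernel $w_0$ is radial and the geodesic flow preserves Liouville measure, so the choice of $\kappa$ gives
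\[
\|L_0u\|\lesssim\|u\|_{H^2},\qquad\|(\LB-L_0)u\|\lesssim\sigma\|u\|_{H^3}.
\]
By symmetry, $\LB-L_0$ also maps $L^2$ to $H^{-3}$ with norm $O(\sigma)$. By interpolation, it maps $H^2$ to $H^{-1}$ with norm $O(\sigma)$.

Let $\bar e(x)$ be the normalized average of $e$ against a smooth bump supported in $\{|x-x'|\le\sigma\}$. On this set $W_0\gtrsim\sigma^{-d}$. Since the averaging preserves constants, Cauchy--Schwarz gives $\|e-\bar e\|+\sigma\|\nabla\bar e\|\lesssim\sigma\En_0(e)^{1/2}$. Pair $(\LB-L_0)u$ with $e-\bar e$ using the $L^2$ bound, and with $\bar e$ using the $H^{-1}$ bound.
\end{proof}

\begin{thebibliography}{99}
\bibitem{netto} C. F. Deberaldini Netto, Z. Wang, and L. Ruiz, ``Graph semi-supervised learning for point classification on data manifolds,'' arXiv:2506.12197, 2025.
\bibitem{dai} B. Dai and D. Wipf, ``Diagnosing and enhancing VAE models,'' \emph{ICLR}, 2019; arXiv:1903.05789.
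\bibitem{kvalheim} M. D. Kvalheim and E. D. Sontag, ``Why should autoencoders work?'' \emph{Trans. Mach. Learn. Res.}, 2024.
\bibitem{davidson} T. R. Davidson, L. Falorsi, N. De Cao, T. Kipf, and J. M. Tomczak, ``Hyperspherical variational auto-encoders,'' \emph{UAI}, 2018.
\bibitem{falorsi} L. Falorsi et al., ``Explorations in homeomorphic variational auto-encoding,'' arXiv:1807.04689, 2018.
\bibitem{vanhulst} J. S. van Hulst, J. M. Tomczak, W. P. M. H. Heemels, and D. J. Antunes, ``Constructing VAE latent spaces with prescribed topology,'' arXiv:2606.07058, 2026.
\bibitem{coomans} A. Coomans, M. Nimier-David, E. d'Eon, and B. Bonev, ``Variational atlas autoencoders and self-supervised chart selection,'' arXiv:2610.33577, 2026.
\bibitem{syrota} S. Syrota, Y. Zainchkovskyy, J. Xi, B. Bloem-Reddy, and S. Hauberg, ``Identifying metric structures of deep latent variable models,'' \emph{ICML}, 2025; arXiv:2502.13757.
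\bibitem{nakagawa} A. Nakagawa, K. Kato, and T. Suzuki, ``Quantitative understanding of VAE as a non-linearly scaled isometric embedding,'' \emph{ICML}, 2021.
\bibitem{chadebec} C. Chadebec and S. Allassonni\`ere, ``A geometric perspective on variational autoencoders,'' \emph{NeurIPS}, 2022; arXiv:2209.07370.
\bibitem{murphy} K. A. Murphy, S. Dillavou, and D. S. Bassett, ``Comparing the information content of probabilistic representation spaces,'' arXiv:2405.21042, 2024.
\bibitem{shekhovtsov} A. Shekhovtsov, D. Schlesinger, and B. Flach, ``VAE approximation error: ELBO and exponential families,'' \emph{ICLR}, 2022.
\bibitem{bik} D. Burago, S. Ivanov, and Y. Kurylev, ``A graph discretization of the Laplace--Beltrami operator,'' \emph{J. Spectr. Theory}, vol.~4, 2014.
\bibitem{gts} N. Garc\'ia Trillos and D. Slep\v{c}ev, ``A variational approach to the consistency of spectral clustering,'' \emph{Appl. Comput. Harmon. Anal.}, vol.~45, 2018.
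\bibitem{gtlv} N. Garc\'ia Trillos, C. Li, and R. Venkatraman, ``Minimax rates for the estimation of eigenpairs of weighted Laplace--Beltrami operators on manifolds,'' arXiv:2506.00171, 2025.
\bibitem{chengwu} X. Cheng and N. Wu, ``Learning manifold diffusion semigroups from graph transition matrices,'' arXiv:2605.25383, 2026.
\bibitem{chew} J. Chew, D. Needell, and M. Perlmutter, ``A convergence rate for manifold neural networks,'' arXiv:2212.12606.
\bibitem{wang} Z. Wang, J. Cervi\~no, and A. Ribeiro, ``A manifold perspective on the statistical generalization of graph neural networks,'' arXiv:2406.05225, 2024.
\bibitem{kingma} D. P. Kingma and M. Welling, ``Auto-encoding variational Bayes,'' \emph{ICLR}, 2014.
\bibitem{gyorfi} L. Gy\"orfi, M. Kohler, A. Krzy\.zak, and H. Walk, \emph{A Distribution-Free Theory of Nonparametric Regression}. Springer, 2002.
\bibitem{brenier} Y. Brenier and W. Gangbo, ``$L^p$ approximation of maps by diffeomorphisms,'' \emph{Calc. Var. Partial Differential Equations}, vol.~16, 2003.
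\bibitem{munkres} J. R. Munkres, \emph{Elementary Differential Topology}. Princeton Univ. Press, 1966.
\bibitem{rosenblatt} M. Rosenblatt, ``Remarks on a multivariate transformation,'' \emph{Ann. Math. Statist.}, vol.~23, 1952.
\bibitem{milnor} J. Milnor, \emph{Lectures on the h-Cobordism Theorem}. Princeton Univ. Press, 1965.
\bibitem{kosinski} A. A. Kosinski, \emph{Differential Manifolds}. Academic Press, 1993.
\end{thebibliography}

\end{document}
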